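# Lost Between Samples? A Sharp Sampling Limit for Local Delay Identifiability in Aided Inertial Navigation with Band-Limited Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aiding sensor with an unknown delay reports at discrete times, and its sampling can hide a delay that a continuous record would reveal. Kelly, Kyaw, and Giamou showed that, for a continuous full-state record and fixed biases, only constant inertial inputs admit a continuous delay-shift symmetry. We determine how far this characterization extends to measurements with spacing $h$. Consider bounded inputs with bandwidth at most $\Omega$ and angular speed at most $W$. Suppose that the biases are known, or that they are unknown constants and $Wh\le\pi/2$. Full-state measurements give local identifiability for every nonconstant input in this class exactly when $(\Omega+W)h\le2\pi$. For pose measurements, the inequality is strict. Within the limit, the least sufficient number of measurements is two, three, or four, depending on the sensor and the bias model. Beyond it, we construct motions for which no number is sufficient. We also prove a sharp lower bound on the sensitivity of attitude increments to the delay, and show that two incommensurate spacings remove the bandwidth limit.

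## I. Introduction

An aided inertial navigation system corrects the integrated output of an inertial measurement unit (IMU) with readings from a slower sensor. When these readings have an unknown delay, the vehicle's motion determines whether the delay can be calibrated.

Kelly, Kyaw, and Giamou [1] proved that calibration fails whenever the angular velocity and specific force are constant. Their converse assumes fixed biases and a full-state record over a whole time interval. An estimator, however, receives finitely many measurements, usually at a fixed rate, and must often recover the biases as well. We ask whether constant inputs are then still the only obstruction.

For band-limited inputs, the answer depends on the sum of the bandwidth $\Omega$ and the angular speed bound $W$. The critical value is

$$
\Omega+W=2\pi/h. \tag{1}
$$

Above this value, we construct nonconstant inputs with an exact continuous symmetry of the sampled measurements. These inputs can have arbitrarily small bandwidth, so oversampling the IMU signals by a large factor gives no protection by itself.

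Our main result is that these examples are optimal. Below (1), every nonconstant input makes the parameters locally identifiable from $n_*$ equally spaced measurements, where $n_*$ is given in Table I. None of the entries can be lowered.

**Table I.** The number $n_*$.

| Aiding sensor | Biases known | Biases unknown, $Wh\le\pi/2$ | Sampling condition |
|---|---|---|---|
| Full state | 2 | 3 | $(\Omega+W)h\le2\pi$ |
| Pose | 3 | 4 | $(\Omega+W)h<2\pi$ |

The hypothesis for unknown biases allows a quarter turn between measurements, or $900^\circ/\mathrm{s}$ for a 10 Hz sensor.

Section II discusses earlier work and Section III sets up the problem. Section IV studies attitude increments. Section V proves the sampling limit and treats staggered schedules, and Section VI lists what remains open.

## II. Background and Related Work

Li and Mourikis [4] and Yang et al. [5] identified motions that defeat camera–IMU temporal calibration. We use the model and the symmetry viewpoint of [1]. Kelly [2] studies finite measurement sets, eliminating the initial condition through relative increments and giving rank conditions that depend on the trajectory. With unknown biases, counting equations shows that at least two full-state or three pose measurements are needed, and these numbers are reported to suffice generically [1], [3]. Table I shows that covering *every* nonconstant input in the class costs exactly one more measurement.

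Sontag [6] proved that finitely many generic experiments are as informative as all experiments for a fixed analytic model. The exceptional experiments depend on the model, and hence on the IMU record. Here one schedule must serve an infinite-dimensional class of inputs.

Several of our tools are classical. The increments are those of IMU preintegration [7]. Lemma 1 adapts the Wirtinger-inequality proof [9] of Yorke's bound on periods [8], and the sum $\Omega+W$ recalls Carson's rule for frequency modulation. Lemma 2 estimates the area term in the coning formula of Goodman and Robinson [10]. Using two sampling periods against aliasing is familiar from coprime sampling [11]. To our knowledge, the limit (1), the sensitivity bound, and the argument that eliminates the gyroscope bias are new.

## III. Identifiability and Sampling

### A. Navigation State and Measurements

As in [1], the orientation, velocity, and position satisfy

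$$
\dot C=C\omega^\wedge,\qquad \dot v=Cs+g,\qquad \dot r=v .
$$

Here $\omega$ and $s$ are the true bias-corrected inputs, and the known gravity vector $g\ne0$ is parallel to $e_3$. The IMU record is known in continuous time, and there is no noise.

A *full-state* measurement at time $t_k$ reports $(C,v,r)$ at time $t_k-\tau$. A *pose* measurement reports only $(C,r)$. The delay lies in $(0,\tau_{\rm u})$, and $t_k\ge\tau_{\rm u}$. The parameters are the initial condition, the delay, and, when unknown, the two constant biases. They are *locally identifiable* if no other parameter tuple in some neighbourhood of the true one gives the same measurements.

We write a candidate delay as $\tau-\alpha$ and the candidate bias-corrected inputs as $\omega+b$ and $s+c$. Known biases mean $b=c=0$. For equally spaced measurements, put $d=t_1-\tau$. The true trajectory is then sampled at $d,d+h,\dots$, and the candidate at $d+\alpha,d+\alpha+h,\dots$.

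### B. Band-Limited Inputs

Let $B_\Omega$ denote the bounded continuous vector functions on $\mathbb R$ whose distributional Fourier transforms are supported in $[-\Omega,\Omega]$. We use three standard facts [12], [13].

1. Functions in $B_\Omega$ are analytic, and their derivatives lie in $B_\Omega$.
2. A function in $B_\Omega$ with period $p$ is constant if $\Omega p<2\pi$.
3. A bounded continuous function whose Fourier transform has finite support is a trigonometric polynomial.

For $\Omega,W>0$, let $\mathcal U(\Omega,W)$ be the set of inputs $(\omega,s)\in B_\Omega$ with $\sup|\omega|\le W$.

**Definition 1 (Faithful schedule).** A set of measurement times is *faithful* for $\mathcal U(\Omega,W)$ if the true parameters are locally identifiable whenever $(\omega,s)\in\mathcal U(\Omega,W)$ is not constant.

Constant inputs are never locally identifiable [1, Theorem 2]. For a faithful schedule, they are therefore exactly the uninformative inputs in the class.

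### C. Measured Increments

Define $R_{t,b}(u)$ by $\partial_uR=R\,(\omega(t+u)+b)^\wedge$ and $R(0)=I$. Set

$$
P(t,b)=R_{t,b}(h),\qquad
A_\kappa(t,b,c)=\int_0^{2h}\kappa(u)R_{t,b}(u)\bigl(s(t+u)+c\bigr)\,du ,
$$

for the kernels $\kappa_v=\mathbf 1_{[0,h]}$, $\kappa_r=(h-u)\mathbf 1_{[0,h]}$, and $\kappa_p=h-|u-h|$. Let subscripts $0,1,2$ denote the candidate state at times $t,t+h,t+2h$. Integration gives

$$
\begin{aligned}
P&=C_0^{\mathsf T}C_1, &
A_{\kappa_r}&=C_0^{\mathsf T}(r_1-r_0-hv_0-\tfrac12h^2g),\\
A_{\kappa_v}&=C_0^{\mathsf T}(v_1-v_0-hg), &
A_{\kappa_p}&=C_0^{\mathsf T}(r_2-2r_1+r_0-h^2g).
\end{aligned} \tag{2}
$$

Thus two full-state measurements determine $P$, $A_{\kappa_v}$, and $A_{\kappa_r}$, while three poses determine $P$ and $A_{\kappa_p}$. For inputs in $B_\Omega$, these increments are analytic in all their arguments.

## IV. Attitude Increments and the Delay

Let $w=C\omega$ be the angular velocity in the inertial frame, so that $\dot C=w^\wedge C$. Differentiation gives

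$$
\partial_tP(t,0)=C(t)^{\mathsf T}\bigl(w(t+h)-w(t)\bigr)^\wedge C(t+h), \tag{3}
$$

$$
\dot w=C\dot\omega,\qquad \ddot w=C(\ddot\omega+\omega\times\dot\omega). \tag{4}
$$

By (3), the attitude increment is independent of the delay precisely when $w$ has period $h$. The two terms in $\ddot w$ account for the two terms in (1).

### A. Periodic Angular Velocity

**Lemma 1.** Let $\omega\in B_\Omega$ and $|\omega|\le W$. If $w$ has period $p$ and $(\Omega+W)p\le2\pi$, then $\omega$ is constant.

*Proof.* Both $C(t)$ and $C(t+p)$ solve $\dot C=w^\wedge C$. Hence $C(t+p)=C(t)M$ for a fixed rotation $M$, and $\omega(t+p)=M^{\mathsf T}\omega(t)$. The Fourier transform of $\omega$ is therefore supported on the finitely many $\lambda\in[-\Omega,\Omega]$ for which $e^{i\lambda p}$ is an eigenvalue of $M^{\mathsf T}$. So $\omega$ is a trigonometric polynomial.

Let $\|\cdot\|$ denote the root mean square over $\mathbb R$. Parseval's identity gives $\|\ddot\omega\|\le\Omega\|\dot\omega\|$. Since $\dot w$ has period $p$ and mean zero, Wirtinger's inequality gives $\|\ddot w\|\ge(2\pi/p)\|\dot w\|$. By (4),

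$$
\frac{2\pi}{p}\|\dot\omega\|
\le\|\ddot\omega+\omega\times\dot\omega\|
\le\|\ddot\omega\|+\|\omega\times\dot\omega\|
\le(\Omega+W)\|\dot\omega\| .
$$

If $\dot\omega\not\equiv0$, equality holds throughout. Then $\|\omega\times\dot\omega\|=W\|\dot\omega\|$ and $\ddot\omega=(\Omega/W)\,\omega\times\dot\omega$. The first identity forces $\omega\cdot\dot\omega\equiv0$, because

$$
|\omega\times\dot\omega|^2\le W^2|\dot\omega|^2-(\omega\cdot\dot\omega)^2 .
$$

Differentiating and using the second identity gives $|\dot\omega|^2=-\omega\cdot\ddot\omega=0$, a contradiction. ∎

### B. Delay Sensitivity

The same mechanism yields a quantitative bound, which requires only a mean-square bandwidth and no analyticity. Write $\|\cdot\|_2$ for the $L^2$ norm.

**Theorem 1 (Sharp sensitivity bound).** Let $\omega\in C^2(\mathbb R)$ satisfy $|\omega|\le W$ and $\|\ddot\omega\|_2\le\Omega\|\dot\omega\|_2<\infty$. If $(\Omega+W)h\le2\pi$, then

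$$
\|w(\cdot+h)-w\|_2\ \ge\ \frac{2\sin\bigl((\Omega+W)h/2\bigr)}{\Omega+W}\,\|\dot\omega\|_2 . \tag{5}
$$

The constant cannot be increased, even for $\omega\in B_\Omega$.

*Proof.* Assume $\dot\omega\not\equiv0$, and let $\mu$ be the energy spectrum of $\dot w$, normalized to a probability measure. By (4), $\int\lambda^2d\mu\le(\Omega+W)^2$. Plancherel's theorem gives

$$
\|w(\cdot+h)-w\|_2^2=\|\dot\omega\|_2^2\int\frac{4\sin^2(\lambda h/2)}{\lambda^2}\,d\mu(\lambda).
$$

For $x\ge0$, define

$$
F(x)=h^2\prod_{n\ge1}\Bigl(1-\frac{xh^2}{4\pi^2n^2}\Bigr)_+^2 .
$$

By Euler's product for the sine, $F(\lambda^2)$ equals the integrand when $|\lambda|h\le2\pi$, and it vanishes otherwise. Every factor is nonnegative, nonincreasing, and convex, so $F$ has the same properties. Jensen's inequality bounds the integral below by $F((\Omega+W)^2)$, which proves (5).

For sharpness, take $0<W'<W$ and a nonzero complex Schwartz function $z$ with spectrum in $[\Omega-\delta,\Omega]$. Put

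$$
\omega=W'e_3+\epsilon(\operatorname{Re}z,\operatorname{Im}z,0),\qquad C(0)=I .
$$

This input is admissible for small $\epsilon$. Identify the horizontal plane with $\mathbb C$. As $\epsilon\to0$, dominated convergence gives $\dot w/\epsilon\to e^{iW't}\dot z$ in $L^2$. The limit has spectrum in $[\Omega+W'-\delta,\Omega+W']$. Letting $\delta\to0$ and $W'\to W$ attains the constant in the limit. ∎

The square of the left side of (5), divided by $h$, is the sum of the squared delay derivatives of all attitude increments, averaged over the sampling phase. Relative to $\|\dot\omega\|_2^2$, its worst-case value vanishes quadratically at the limit (1).

### C. The Gyroscope Bias

An unknown gyroscope bias can compensate for the effect of a delay shift on one attitude increment. We show that, under the hypotheses of Table I, a bias correction that compensates two consecutive increments must be zero. In this subsection, time is scaled so that $h=1$, and we assume $\omega\in B_\Omega$ with $|\omega|\le\pi/2$.

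Identify $\mathbb R^3$ with the pure quaternions, and let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product on the quaternions. For $a(u)=\omega(t+u)+b$, solve $U'=\frac12Ua$ with $U(0)=1$, and define

$$
Q(t,b)=U(1),\qquad L(t,b)=\int_0^1|a(u)|\,du .
$$

The unit quaternion $Q$ represents $P$, and the path $U$ has length $L/2$ on the unit sphere. In particular, $L(t,0)\le\pi/2$ and $\operatorname{Re}Q(t,0)\ge\cos(\pi/4)$.

**Lemma 2 (Length gap).** If $L(t,b)<\pi$ and $\operatorname{Re}Q(t,b)\ge\cos(\pi/4)$, then $L(t,b)\le2.6$.

*Proof.* Choose axes so that $b$ is a multiple of $i$. Write $a=a_1i+a_\perp j$ and $U=z+\zeta j$, with $a_1$ real and $a_\perp,z,\zeta$ complex. Then $|a_\perp|\le\pi/2$ and

$$
z'=\tfrac12(ia_1z-\zeta\bar a_\perp).
$$

Since $L<\pi$, we have $\operatorname{Re}z>0$ along the whole path. Write $z=e^{i\psi}\cos\sigma$ and $|\zeta|=\sin\sigma$, with $|\psi|<\pi/2$ and $0\le\sigma<\pi/2$. Both angles are Lipschitz and vanish at $u=0$. Dividing the equation by $z$ gives, almost everywhere,

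$$
\bigl|-\sigma'\tan\sigma+i(\psi'-a_1/2)\bigr|=\tfrac12|a_\perp|\tan\sigma .
$$

Hence $\psi'-a_1/2=\rho\tan\sigma$ for a function $\rho$ with $(\sigma')^2+\rho^2\le\pi^2/16$. On the set where $\sigma=0$, we take $\rho=0$ and use that $\sigma'=0$ almost everywhere there.

It follows that $\sigma\le\pi/4$, and so $\tan\sigma\le4\sigma/\pi$. Because $\sigma(0)=0$, the one-sided Wirtinger inequality on $[0,1]$ gives $\|\sigma\|_2\le(2/\pi)\|\sigma'\|_2$ [14]. Therefore

$$
\Bigl|2\psi(1)-\int_0^1a_1\Bigr|\le\frac{16}{\pi^2}\|\sigma'\|_2\|\rho\|_2\le\frac12 .
$$

Also, $\cos\psi(1)\ge\operatorname{Re}Q$ implies $|\psi(1)|\le\pi/4$. Thus $|\int a_1|\le(\pi+1)/2$. The bias changes only the mean of $a_1$, so

$$
L^2\le\int_0^1|a|^2\le\Bigl(\int_0^1a_1\Bigr)^2+\int_0^1|\omega(t+u)|^2du
\le\frac{(\pi+1)^2+\pi^2}{4}<2.6^2 .\qquad∎
$$

**Lemma 3 (Compensating bias).** Let $Q_1=Q(d,0)$ and $Q_2=Q(d+1,0)$.

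1. There is a bounded analytic function $\beta:\mathbb R\to\mathbb R^3$ with $\beta(d)=0$ and $Q(t,\beta(t))\equiv Q_1$. Near $(d,0)$, its graph contains every solution of $Q(t,b)=Q_1$.
2. If $Q(t+1,\beta(t))=Q_2$ on a set accumulating at $d$, then $\beta$ has period $1$.
3. If $\beta$ has a period $p\le1$ with $\Omega p<2\pi$, then $\beta\equiv0$.

*Proof.* Put $V(u)=U(u)^{-1}U(1)$. For $\xi\in\mathbb R^3$, variation of constants gives

$$
\partial_bQ[\xi]=\tfrac12\int_0^1U(u)\,\xi\,V(u)\,du .
$$

Multiplication on either side by a unit quaternion moves every vector through the angle between that quaternion and $1$. The angles of $U(u)$ and $V(u)$ sum to at most $L/2$. Since $\cos1.3>1/4$, whenever $L\le2.6$ we have

$$
\langle\partial_bQ[\xi],\xi\rangle\ge\tfrac18|\xi|^2,\qquad |\partial_bQ[\xi]|\le\tfrac12|\xi| . \tag{6}
$$

The function $L(t,\cdot)$ is convex. If it is at most $2.6$ at both $b$ and $\tilde b$, integration of (6) along the segment yields

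$$
\langle Q(t,b)-Q(t,\tilde b),\,b-\tilde b\rangle\ge\tfrac18|b-\tilde b|^2\ge\tfrac12|Q(t,b)-Q(t,\tilde b)|^2 . \tag{7}
$$

*Part 1.* Let $\Gamma=\{(t,b):Q(t,b)=Q_1,\ L(t,b)<\pi\}$. By Lemma 2, the last condition can be replaced by $L\le2.6$. Thus $\Gamma$ is closed, and $|b|\le2.6+\pi/2$ on it. Its projection to the $t$-axis is consequently closed.

By (6), $\partial_bQ$ is an isomorphism onto the tangent space of the unit sphere at each point of $\Gamma$. The analytic implicit function theorem shows that the projection is also open. It contains $d$, so it is all of $\mathbb R$. By (7), there is only one $b$ for each $t$. Hence $\Gamma$ is the graph of the required function $\beta$. Local uniqueness holds because $L<\pi$ near $(d,0)$.

*Part 2.* By analyticity, $Q(t+1,\beta(t))=Q_2$ for all $t$. The continuous function $L(t+1,\beta(t))$ is at most $\pi/2$ at $t=d$, and by Lemma 2 it avoids $(2.6,\pi)$. It is therefore always at most $2.6$. Apply (7) at time $t+1$ to $\beta(t)$ and $\beta(t+1)$:

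$$
\langle Q_2-Q_1,\ \beta(t)-\beta(t+1)\rangle\ge\tfrac18|\beta(t)-\beta(t+1)|^2\ge\tfrac12|Q_2-Q_1|^2 .
$$

Sum this over $t,t+1,\dots,t+N-1$. The left side telescopes and stays bounded as $N\to\infty$, so $Q_2=Q_1$. The same inequality then gives $\beta(t+1)=\beta(t)$.

*Part 3.* Differentiating $Q(t,\beta(t))=Q_1$ gives

$$
\partial_bQ[\dot\beta(t)]=\tfrac12\Bigl[\bigl(\omega(t)+\beta(t)\bigr)Q_1-Q_1\bigl(\omega(t+1)+\beta(t)\bigr)\Bigr]. \tag{8}
$$

The averages $N^{-1}\sum_{k=0}^{N-1}\omega(t+kp)$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly. The limit lies in $B_\Omega$ and has period $p$. It is therefore a constant $\bar\omega$.

Put $x=\bar\omega+\beta$, and let $m$ be the vector part of $Q_1$, so that $|m|\le1/\sqrt2$. The same averages of the right side of (8) converge to $\frac12(xQ_1-Q_1x)=x\times m$. Since $\dot\beta$ has period $p$, the inequalities (6) survive the averaging:

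$$
(x\times m)\cdot\dot x\ge\tfrac18|\dot x|^2,\qquad |x\times m|\le\tfrac12|\dot x| . \tag{9}
$$

If $m=0$, then $\dot x=0$. Otherwise, let $y$ be the component of $x$ perpendicular to $m$. The first inequality gives

$$
|\dot y|\le|\dot x|\le8|m||y|\le4\sqrt2\,|y| .
$$

Suppose $y$ never vanishes. Then (9) gives $\dot x\ne0$ and $(y\times m)\cdot\dot y>0$. The polar angle of $y$ is strictly monotone, with speed at most $4\sqrt2<2\pi$. It cannot complete a turn in time $p\le1$, which contradicts periodicity.

Hence $y$ vanishes somewhere, and Grönwall's inequality gives $y\equiv0$ and $\dot x\equiv0$. In both cases $\beta\equiv\beta(d)=0$. ∎

## V. Uninformative Trajectories

### A. Aliased Trajectories

Write $\nu=2\pi/h$ and $Z(\phi)=\exp(\phi e_3^\wedge)$.

**Theorem 2 (Symmetries created by sampling).** Suppose $\Omega+W>\nu$ for a full-state sensor, or $\Omega+W\ge\nu$ for a pose sensor. Then some nonconstant input in $\mathcal U(\Omega,W)$ admits a smooth family of parameter tuples through the true one, with varying delay and fixed biases, that agree at every measurement time in $t_1+h\mathbb Z$.

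*Proof.* For the full-state sensor, put $\lambda=\min(\Omega,\nu)$, so that $\nu-\lambda<W$. Choose a unit vector $e\ne\pm e_3$ close enough to $e_3$ that $|\nu e-\lambda e_3|\le W$. Let $s=0$ and

$$
C(t)=\exp(\nu t\,e^\wedge)Z(-\lambda t),\qquad \omega(t)=\nu Z(\lambda t)e-\lambda e_3 . \tag{10}
$$

This input is nonconstant and lies in $\mathcal U(\Omega,W)$. The rotation

$$
C(t)C(t+\alpha)^{\mathsf T}=\exp(\nu t\,e^\wedge)\,Z(\lambda\alpha)\,\exp\bigl(-\nu(t+\alpha)e^\wedge\bigr)
$$

takes a single value $K_\alpha$ on $d+h\mathbb Z$. The candidate with attitude $K_\alpha C(t)$ and position $r(t-\alpha)$ has the same IMU inputs. With delay $\tau-\alpha$, it also has the same measurements.

For the pose sensor, choose $0<\theta\le W$ and $0<\lambda\le\Omega$ with $\theta+\lambda=\nu$. Let

$$
C(t)=Z(\theta t),\qquad r(t)=Z(\nu t)e_1 . \tag{11}
$$

The inputs are $\omega=\theta e_3$ and $s=-\nu^2Z(\lambda t)e_1-g$. Rotating the whole trajectory by $Z(-\theta\alpha)$ preserves them, and matches every attitude measurement when the delay is $\tau-\alpha$. Both position histories have period $h$, so one translation matches every position measurement. ∎

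### B. The Sampling Limit

**Theorem 3 (Exact condition for faithfulness).** Let $\Omega,W,h>0$. If the biases are unknown, assume $Wh\le\pi/2$. Then $n$ measurements with spacing $h$ are faithful for $\mathcal U(\Omega,W)$ if and only if $n\ge n_*$ and the sampling condition in Table I holds.

*Proof of sufficiency.* Suppose local identifiability fails. Then there are candidates, different from the true tuple and converging to it, that give the same measurements. Denote their offsets by $(\alpha_j,b_j,c_j)\to0$. They reproduce all the measured increments (2). We show that the input is constant.

*Step 1: the delay must change.* Suppose first that the biases are unknown. For large $j$, equal attitude increments have equal quaternion lifts, by continuity. Lemma 3(1), rescaled to spacing $h$, gives $b_j=\beta(d+\alpha_j)$.

Take $\kappa=\kappa_v$ for a full-state sensor and $\kappa=\kappa_p$ for a pose sensor. The matrix

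$$
N_\kappa=\int_0^{2h}\kappa(u)R_{d,0}(u)\,du
$$

is invertible. Indeed, for $0<u<2h$, the rotations $R_{d,0}(u)$ and $R_{d,0}(h)$ differ by an angle less than $\pi/2$. Hence $(N_\kappa c)\cdot(R_{d,0}(h)c)>0$ for $c\ne0$. It follows that $\alpha_j=0$ implies $b_j=0$ and then $c_j=0$.

In either bias model, a candidate with $\alpha_j=b_j=c_j=0$ has the true attitude history. Its position differs from the true one by an affine function, which the measurements force to vanish. Such a candidate is the true tuple. Therefore $\alpha_j\ne0$ for all large $j$.

*Step 2: the angular velocity is constant.* With unknown biases there are at least three attitude measurements, so Lemma 3(2) shows that $\beta$ has period $h$. Since $\Omega h<2\pi$, Lemma 3(3) gives $b_j=0$.

In either bias model, we now have $P(d+\alpha_j,0)=P(d,0)$. By analyticity, $P(\cdot,0)$ is constant. By (3), $w$ has period $h$, and Lemma 1 shows that $\omega$ is constant.

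*Step 3: the accelerometer bias does not change.* Since $\omega$ is constant, $R_{t,0}(u)=\exp(u\omega^\wedge)$ and

$$
A_\kappa(t,0,c)=a_\kappa(t)+N_\kappa c,\qquad
a_\kappa(t)=\int_0^{2h}\kappa(u)\exp(u\omega^\wedge)s(t+u)\,du ,
$$

with $a_\kappa\in B_\Omega$. If the biases are unknown, the $n_*$ measurements determine this increment, for the kernel of Step 1, at two consecutive starting times. The first equation gives $c_j=\gamma(\alpha_j)$, where

$$
\gamma(\alpha)=N_\kappa^{-1}\bigl(a_\kappa(d)-a_\kappa(d+\alpha)\bigr).
$$

Subtracting the two equations shows that $a_\kappa(t+h)-a_\kappa(t)$ has the same value at all the points $d+\alpha_j$. This difference is constant by analyticity, and zero because $a_\kappa$ is bounded. Thus $\gamma\in B_\Omega$ has period $h$. It follows that $\gamma\equiv\gamma(0)=0$ and $c_j=0$.

*Step 4: the specific force is constant.* In either bias model, each measured function $a_\kappa$ now satisfies $a_\kappa(d+\alpha_j)=a_\kappa(d)$, and so is constant. Put $q(t)=\exp(t\omega^\wedge)\dot s(t)$, which lies in $B_{\Omega+W}$. Differentiating $a_\kappa$ and multiplying by $\exp(t\omega^\wedge)$ gives

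$$
\int_0^{2h}\kappa(u)q(t+u)\,du=0\qquad\text{for all }t. \tag{12}
$$

For a full-state sensor, differentiate (12) with $\kappa=\kappa_r$ and integrate by parts. This gives $hq(t)=\int_0^hq(t+u)\,du$, which vanishes by (12) with $\kappa=\kappa_v$.

For a pose sensor, differentiate (12) twice to obtain

$$
q(t+2h)-2q(t+h)+q(t)=0 .
$$

Since $q$ is bounded, it has period $h$. It is constant because $(\Omega+W)h<2\pi$, and zero by (12). In both cases $\dot s=0$. ∎

*Proof of necessity.* Theorem 2 shows that the sampling condition is necessary. It remains to rule out $n_*-1$ measurements.

- *One full-state measurement.* Any candidate delay can be matched by propagating the measured state backwards [1].
- *Two full-state measurements, unknown biases.* Take a level hovering vehicle with $s=-g$ and $\omega=W\cos(\Omega t)e_3$. Changes in the initial yaw and the vertical gyroscope bias add an arbitrary affine function to the yaw. They can therefore match two measurements for any delay.
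- *Two poses with known biases, or three with unknown biases.* Take $\omega=0$ and $s=\cos(\Omega t)e_1$. Changing the initial position and velocity adds an arbitrary affine function to $r$, and changing the accelerometer bias adds an arbitrary quadratic term. Interpolation matches two or three positions, respectively.

In each case the matching parameters depend continuously on the delay, so local identifiability fails. ∎

### C. Staggered Measurements

A *run* is a set of $n_*$ equally spaced measurements. For two spacings $h_1$ and $h_2$, let $h_0$ be the largest number of which both are integer multiples. Set $h_0=0$ if $h_1/h_2$ is irrational.

**Theorem 4 (Two spacings).** Suppose a schedule contains runs with spacings $h_1$ and $h_2$. If the biases are unknown, assume $W\max(h_1,h_2)\le\pi/2$. The schedule is faithful for $\mathcal U(\Omega,W)$ whenever the sampling condition holds with $h_0$ in place of $h$. In particular, an irrational ratio makes it faithful for every $\Omega$.

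*Proof.* Let $p=h_0$ if $h_0>0$. Otherwise, choose any $0<p\le h_1$ with $(\Omega+W)p<2\pi$. A continuous function with periods $h_1$ and $h_2$ has period $p$, since in the irrational case it is constant.

Apply the sufficiency proof to both runs with the same sequence of candidates. That proof uses the sampling condition only to show that the periodic functions $\beta$, $w$, $\gamma$, and (for poses) $q$ are constant. It is therefore enough to show that each has period $p$.

The functions $\alpha\mapsto\beta(d+\alpha)$ from the two runs both equal $b_j$ at $\alpha_j$, so they coincide by analyticity. Likewise, the two functions $\gamma$ both equal $c_j$ at $\alpha_j$ and coincide. The functions $w$ and $q$ do not depend on the run. Each thus has both periods at the step where it is used. ∎

The two runs may share an endpoint, so at most seven measurements are needed. If $h_0>0$ and the whole schedule lies in a translate of $h_0\mathbb Z$, Theorem 2 shows that the condition is also necessary.

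### D. Practical Examples

*Measurement rates.* For a 10 Hz sensor, the limit is reached when the bandwidth in hertz and the peak rotation rate in turns per second add to 10. Runs with spacings of 100 ms and 105 ms raise this number to 200. The quarter-turn hypothesis still applies when the biases are unknown.

*Singular Jacobians.* Consider a level hovering vehicle with $\omega=W\sin(\pi(t-d)/h)e_3$ and $Wh\le\pi/2$. Its velocity, acceleration, and angular velocity vanish at every sampled instant, so the delay column of the measurement Jacobian is zero. Theorem 3 nevertheless gives local identifiability. The theorem therefore cannot be obtained from a rank test.

*Aliased motions.* Motion (10) is a freely falling body whose axis precesses once per measurement. Motion (11) is a level vehicle that travels around a circle while yawing at a different rate. The velocity in the first example is unbounded. The next result shows that this is unavoidable for fixed biases and low bandwidth.

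**Proposition 1 (Bounded velocity).** Take known biases and at least two full-state measurements with spacing $h$. Restrict attention to trajectories with $\sup_{t\ge0}|v(t)|<\infty$. Then every nonconstant input in $\mathcal U(\Omega,W)$ gives local identifiability if and only if $\Omega h<2\pi$.

*Proof.* Suppose $\Omega h<2\pi$ and local identifiability fails. By Step 1 and analyticity, $P(t,0)\equiv M$ and $A_{\kappa_v}(t,0,0)\equiv\eta$ are constant. By (2),

$$
v(t+Nh)-v(t)=Nhg+C(t)\sum_{k=0}^{N-1}M^k\eta .
$$

Divide by $N$ and let $N\to\infty$. This gives $C(t)\bar\eta=-hg$, where $\bar\eta$ is the projection of $\eta$ onto the fixed space of $M$. Thus $\bar\eta\ne0$, and differentiation shows that $\omega(t)$ is parallel to $\bar\eta$. Hence $\omega(t+h)=M^{\mathsf T}\omega(t)=\omega(t)$, so $\omega$ is constant. The full-state part of Step 4 uses no sampling condition, and shows that $s$ is constant.

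If $\Omega h\ge2\pi$, take a level hovering vehicle with $\omega=W\cos(\nu t)e_3$. Its yaw has period $h$, so a change of initial yaw absorbs any change of delay. ∎

## VI. Conclusion

For band-limited inputs and periodic full-state or pose measurements, the constant-input characterization of [1] extends up to $(\Omega+W)h=2\pi$ and no further. The boundary is included for full-state measurements and excluded for poses. This holds for known biases, and for unknown biases when $Wh\le\pi/2$. Within the limit, at most four measurements suffice. Beyond it, more measurements at the same rate cannot restore the guarantee, but a second spacing can.

The identifiability results are local and noise-free, and they do not bound the conditioning of a short measurement window. With unknown biases and $Wh>\pi/2$, our counterexamples remain valid, but we have not proved the matching sufficiency statement. The corresponding limit for position-only sensors also remains open.

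## References

[1] J. Kelly, P. T. Kyaw, and M. Giamou, "Lost in Time? Continuous Symmetry and Identifiability in Aided Inertial Navigation with Unknown Measurement Delays," arXiv:2607.03699, 2026.

[2] J. Kelly, "On the Identifiability of Aided Inertial Navigation Under Measurement Delays: A Geometric Approach," arXiv:2606.29123, 2026.

[3] J. Kelly, "A Sliding Window Filter on the Galilean Group for Consistent Aided Inertial Navigation with Unknown Measurement Delays," arXiv:2608.29514, 2026.

[4] M. Li and A. I. Mourikis, "Online Temporal Calibration for Camera–IMU Systems: Theory and Algorithms," *Int. J. Robotics Research*, vol. 33, 2014.

[5] Y. Yang, P. Geneva, K. Eckenhoff, and G. Huang, "Degenerate Motion Analysis for Aided INS with Online Spatial and Temporal Sensor Calibration," *IEEE Robotics and Automation Letters*, vol. 4, 2019.

[6] E. D. Sontag, "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification," *J. Nonlinear Science*, vol. 12, 2002.

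[7] T. Lupton and S. Sukkarieh, "Visual-Inertial-Aided Navigation for High-Dynamic Motion in Built Environments Without Initial Conditions," *IEEE Trans. Robotics*, vol. 28, 2012.

[8] J. A. Yorke, "Periods of Periodic Solutions and the Lipschitz Constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[9] S. Busenberg, D. Fisher, and M. Martelli, "Better Bounds for Periodic Solutions of Differential Equations in Banach Spaces," *Proc. Amer. Math. Soc.*, vol. 98, 1986.

[10] L. E. Goodman and A. R. Robinson, "Effect of Finite Rotations on Gyroscopic Sensing Devices," *J. Applied Mechanics*, vol. 25, 1958.

[11] P. P. Vaidyanathan and P. Pal, "Sparse Sensing with Co-Prime Samplers and Arrays," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[13] R. P. Boas, *Entire Functions*. Academic Press, 1954.

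[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
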